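\documentclass[amsthm,twocolumn]{autart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{tikz}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\HC}{\mathcal{HC}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\bb}{\mathrm{b}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rlx}{relax}

\begin{document}

\begin{frontmatter}

\title{Sharp Unions of Hybrid Cones: A Short Proof by Translation of the Binary Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid Cones describe nonconvex sets through continuous and binary generators subject to linear equalities and norm-cone inequalities. Silvestre recently gave a union operation for them that adds one binary generator and no continuous generators or equalities. When the continuous generators of the operands have no nonzero recession direction, the operation is exact and preserves \textit{sharpness}, the property that the continuous relaxation equals the convex hull. The original proof checks the coefficients of the union three times, once for each inclusion and once for the relaxation.

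This paper proves the same theorem, for the same construction and under the same assumption, with a single translation of the binary generators. The translation turns the constraints of the union into those of the two operands with scaled right-hand sides, whether or not the binary generators are relaxed. Exactness and sharpness are then two cases of one set identity. The proof is self-contained and covers empty operands without a separate argument.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Guaranteed estimation and reachability algorithms propagate sets of states, and they must form a union whenever the dynamics can follow more than one branch. The resulting set is usually queried by a mixed-integer solver. A union operation is therefore judged by the size of the data it returns and by the tightness of its continuous relaxation.

Generator-based representations have been extended in two directions. Starting from constrained zonotopes \citep{scott}, Hybrid Zonotopes (HZs) add binary generators to describe unions of polytopes \citep{bird:hz}. Their closure under union was shown by \citet{bird:union}, and unions that preserve sharpness are studied by \citet{glunt} and \citet{robbins}. Constrained Convex Generators (CCGs) instead admit curved generator sets \citep{silvestre:ccg}, and have a closed-form convex hull when these sets are norm cones \citep{silvestre:hull}. Hybrid Cones \citep{silvestre:hc} combine both extensions. The main theorem of that work gives a union that is exact and preserves sharpness, under a boundedness assumption on the generators, at the cost of one new binary generator.

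The principle behind sharp unions comes from disjunctive programming: the right-hand sides of each operand are multiplied by a weight, and the weights sum to one. It is due to \citet{balas} for polyhedra, and to \citet{jeroslow:lowe} and \citet{jeroslow} for mixed-integer linear representations. Versions for nonlinear convex operands are given by \citet{ceria}, \citet{bental} and \citet{vielma}, the last of which also uses translations that depend on the weights. That fixing the weights yields a weighted Minkowski sum is known as the Cayley trick \citep{huber}. The linear results do not include norm constraints, and the convex ones do not include binary variables inside the operands. Moreover, applying any of them requires first recognizing scaled right-hand sides in the union of Hybrid Cones, where they are obscured by offsets arising from the $\pm1$ convention.

This paper observes that a single translation removes all these offsets, and that the theorem then follows from the homogeneity of norms. The theorem and the construction belong to \citet{silvestre:hc}, and the scaling idea to the works above. Our translation is one factor of the substitution that \citet{silvestre:hc} uses for the relaxation. The contribution is to separate that factor and to show that it applies equally to the unrelaxed set and at zero weight. This eliminates both inclusion proofs and the preliminary treatment of binary-free operands. None of the cited results is used in the argument.

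Section~\ref{sec:hc} recalls Hybrid Cones in a notation that treats a set and its relaxation together. Section~\ref{sec:union} proves the theorem, compares the argument with the original one, and deduces the generator counts and the validity of repeated unions. Section~\ref{sec:conclusion} concludes.

\section{Hybrid Cones}
\label{sec:hc}

A generator vector is written $\xi=(\xi^\cc,\xi^\bb)$, with continuous part $\xi^\cc\in\mathbb R^{n_{gc}}$ and binary part $\xi^\bb\in\mathbb R^{n_b}$. Vector inequalities hold entrywise, and $\oplus$ is the Minkowski sum. We collect the left-hand sides of the $N_g$ cone constraints in a map $\varphi$ with entries
\begin{equation}
  \varphi_i(\xi)=\|S_i\xi^\cc\|_{p_i}+h_i^\top\xi,
  \label{eq:phi}
\end{equation}
where $1\le p_i\le\infty$ and $S_i$ selects entries of $\xi^\cc$. Taking $S_i=0$ gives a linear constraint. Throughout, $D$ stands for either $\{-1,1\}$ or $[-1,1]$.

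\begin{defn}[Hybrid Cone, after \citealp{silvestre:hc}]
  \label{def:hc}
  Given a tuple $(G,c,A,b,\varphi,d)$ of compatible dimensions, where $A$ has $n_c$ rows, let
  \begin{equation}
    \begin{aligned}
      \sZ[D]=\bigl\{G\xi+c:\ &A\xi=b,\ \varphi(\xi)\le d,\\
      &\xi^\bb\in D^{n_b}\bigr\}\subseteq\mathbb R^n .
    \end{aligned}
    \label{eq:hc}
  \end{equation}
  The choice $D=\{-1,1\}$ gives the \emph{Hybrid Cone} $\sZ$, and $D=[-1,1]$ gives its \emph{relaxation} $\rlx(\sZ)$. The representation is \emph{sharp} if $\rlx(\sZ)=\conv(\sZ)$.
\end{defn}

The relaxation is convex because each $\varphi_i$ is convex. Let $\omega=(0,\mathbf 1)$ be the generator vector with zeros in the continuous entries and ones in the binary entries, and set
\begin{equation}
  g=G\omega,\qquad e=A\omega,\qquad f=(h_i^\top\omega)_{i=1}^{N_g}.
\end{equation}
The norms in \eqref{eq:phi} do not involve the binary entries, so
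\begin{equation}
  \varphi(\xi+t\omega)=\varphi(\xi)+tf,\qquad t\in\mathbb R.
  \label{eq:shift}
\end{equation}

We write $t\mathcal P=\{tx:x\in\mathcal P\}$ for $t>0$, and put $0\mathcal P=\{0\}$ even when $\mathcal P$ is empty. For convex sets $\mathcal P$ and $\mathcal Q$, empty or not, grouping the terms of a convex combination by the set they come from gives
\begin{equation}
  \conv(\mathcal P\cup\mathcal Q)=\bigcup_{0\le\alpha\le1}\bigl(\alpha\mathcal P\oplus(1-\alpha)\mathcal Q\bigr).
  \label{eq:conv}
\end{equation}

\section{Sharp Union of Hybrid Cones}
\label{sec:union}

The operands are subject to the hypothesis of \citet[Section~5]{silvestre:hc}, which in our notation reads as follows.

\begin{assum}
  \label{ass:bounded}
  If $Au=0$, $\varphi(u)\le0$ and $u^\bb=0$, then $u=0$.
\end{assum}

We first record the classical fact that scaling the right-hand sides scales the set. Assumption~\ref{ass:bounded} supplies the case of a zero factor.

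\begin{prop}[Scaling]
  \label{prop:scaling}
  If $\sZ$ satisfies Assumption~\ref{ass:bounded} and $t\ge0$, then $t\sZ[D]$ is the set of points $Gu+tc$ with
  \begin{equation}
    Au=tb,\qquad \varphi(u)\le td,\qquad u^\bb\in(tD)^{n_b}.
    \label{eq:scaled}
  \end{equation}
\end{prop}

\begin{pf}
  For $t>0$, put $u=t\xi$. Since $\varphi(t\xi)=t\varphi(\xi)$, dividing \eqref{eq:scaled} by $t$ gives the constraints in \eqref{eq:hc}, and $Gu+tc=t(G\xi+c)$. For $t=0$, the solution set of \eqref{eq:scaled} is $\{0\}$ by Assumption~\ref{ass:bounded}. \qed
\end{pf}

The next statement contains the general sharp union theorem of \citet[Section~5]{silvestre:hc}, with the same tuple. Subscripts indicate the operand to which the data belong.

\begin{thm}[Sharp union]
  \label{thm:union}
  Let $\sX,\sY\subseteq\mathbb R^n$ be Hybrid Cones, possibly empty, that satisfy Assumption~\ref{ass:bounded}. Let $\HC$ be the Hybrid Cone with generators $\xi=(\xi_\sX,\xi_\sY,\sigma)$, of which $\xi_\sX^\bb$, $\xi_\sY^\bb$ and the scalar $\sigma$ are binary, given by
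  \begin{equation}
    \begin{aligned}
      G&=\begin{bmatrix}G_\sX&G_\sY&\gamma\end{bmatrix},\\
      \gamma&=\tfrac12(c_\sX-g_\sX)-\tfrac12(c_\sY-g_\sY),\\
      c&=\tfrac12(c_\sX+g_\sX)+\tfrac12(c_\sY+g_\sY),
    \end{aligned}
    \label{eq:output}
  \end{equation}
  and by the constraints
  \begin{equation}
    \begin{aligned}
      A_\sX\xi_\sX-\tfrac\sigma2(b_\sX+e_\sX)&=\tfrac12(b_\sX-e_\sX),\\
      \varphi_\sX(\xi_\sX)-\tfrac\sigma2(d_\sX+f_\sX)&\le\tfrac12(d_\sX-f_\sX),\\
      \xi_\sX^\bb&\le\sigma\mathbf 1,
    \end{aligned}
    \label{eq:blockX}
  \end{equation}
  \begin{equation}
    \begin{aligned}
      A_\sY\xi_\sY+\tfrac\sigma2(b_\sY+e_\sY)&=\tfrac12(b_\sY-e_\sY),\\
      \varphi_\sY(\xi_\sY)+\tfrac\sigma2(d_\sY+f_\sY)&\le\tfrac12(d_\sY-f_\sY),\\
      \xi_\sY^\bb&\le-\sigma\mathbf 1.
    \end{aligned}
    \label{eq:blockY}
  \end{equation}
  Then
  \begin{enumerate}
    \item[(i)] $\HC=\sX\cup\sY$;
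    \item[(ii)] $\rlx(\HC)=\conv\bigl(\rlx(\sX)\cup\rlx(\sY)\bigr)$.
  \end{enumerate}
  In particular, if $\sX$ and $\sY$ are sharp, then $\rlx(\HC)=\conv(\sX\cup\sY)$.
\end{thm}

\begin{pf}
  Fix $\sigma\in D$, let $\alpha=(1+\sigma)/2$ and $\beta=(1-\sigma)/2$, and translate the binary generators:
  \begin{equation}
    u=\xi_\sX+\beta\omega_\sX,\qquad v=\xi_\sY+\alpha\omega_\sY .
    \label{eq:translate}
  \end{equation}
  The first two lines of \eqref{eq:blockX} rearrange to
  \[
    A_\sX\xi_\sX+\beta e_\sX=\alpha b_\sX,\qquad
    \varphi_\sX(\xi_\sX)+\beta f_\sX\le\alpha d_\sX,
  \]
  whose left-hand sides are $A_\sX u$ and, by \eqref{eq:shift}, $\varphi_\sX(u)$. The third line restricts each binary entry from $D$ to $D\cap[-1,\sigma]$, which is $\{-1,\sigma\}$ or $[-1,\sigma]$ according to $D$. Adding $\beta$ sends $-1$ to $-\alpha$ and $\sigma$ to $\alpha$, so in both cases it maps this set onto $\alpha D$.

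  Thus the constraints on $u$ are exactly \eqref{eq:scaled} for $\sX$ with $t=\alpha$. Replacing $\sigma$ by $-\sigma$ shows that those on $v$ are \eqref{eq:scaled} for $\sY$ with $t=\beta$. By \eqref{eq:output}, $\gamma\sigma+c=\alpha c_\sX+\beta g_\sX+\beta c_\sY+\alpha g_\sY$, so
  \[
    G\xi+c=(G_\sX u+\alpha c_\sX)+(G_\sY v+\beta c_\sY).
  \]
  No constraint couples $u$ and $v$. Applying Proposition~\ref{prop:scaling} to each term and letting $\sigma$ vary gives
  \begin{equation}
    \HC[D]=\bigcup_{\sigma\in D}\bigl(\alpha\sX[D]\oplus\beta\sY[D]\bigr).
    \label{eq:identity}
  \end{equation}
  For $D=\{-1,1\}$ the weights are $(1,0)$ and $(0,1)$, which is (i). For $D=[-1,1]$ it is (ii), by \eqref{eq:conv}. The last claim follows since $\conv(\conv\sX\cup\conv\sY)=\conv(\sX\cup\sY)$. \qed
\end{pf}

Figure~\ref{fig:shear} shows why one computation serves both domains. The admissible pairs formed by $\sigma$ and a binary entry of $\xi_\sX$ fill a triangle in the relaxed case, and are its three vertices in the unrelaxed case. The translation is a shear, which carries the triangle and its vertices together.

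\begin{figure}
  \centering
  \begin{tikzpicture}[scale=0.9, every node/.style={font=\small}]
    \draw[fill=blue!12, draw=blue!70!black, thick] (-1,-1) -- (1,-1) -- (1,1) -- cycle;
    \draw[->, gray] (-1.4,0) -- (1.4,0) node[right, black] {$\sigma$};
    \draw[->, gray] (0,-1.3) -- (0,1.3) node[above, black] {$q$};
    \fill (-1,-1) circle (2.2pt);
    \fill (1,-1) circle (2.2pt);
    \fill (1,1) circle (2.2pt);
    \draw[->, thick] (2.1,0) -- (2.9,0) node[midway, above] {$+\beta$};
    \begin{scope}[xshift=4.6cm]
      \draw[fill=orange!15, draw=orange!80!black, thick] (-1,0) -- (1,-1) -- (1,1) -- cycle;
      \draw[->, gray] (-1.4,0) -- (1.4,0) node[right, black] {$\sigma$};
      \draw[->, gray] (0,-1.3) -- (0,1.3) node[above, black] {$q+\beta$};
      \fill (-1,0) circle (2.2pt);
      \fill (1,-1) circle (2.2pt);
      \fill (1,1) circle (2.2pt);
    \end{scope}
  \end{tikzpicture}
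  \caption{A binary entry $q$ of $\xi_\sX$ before and after \eqref{eq:translate}, for $D=\{-1,1\}$ (dots) and $D=[-1,1]$ (shaded). On the right, the vertical section at each $\sigma\in D$ is $\alpha D$.}
  \label{fig:shear}
\end{figure}

\begin{rem}[Comparison with the original proof]
  After treating binary-free operands, \citet{silvestre:hc} proves the general theorem in three parts. The first constructs a generator vector for each point of $\sX\cup\sY$. The second analyzes the feasible generator vectors at $\sigma=\pm1$. The third treats the relaxation by substituting $\xi_\sX=\alpha\eta-\beta\omega_\sX$ for $\alpha>0$, and then returns to the zero weights. Each part goes through the equalities, the cone constraints and the output map.

  That substitution is the translation \eqref{eq:translate} combined with the scaling $u=\alpha\eta$. The translation is invertible for every $\sigma$ and absorbs all of $e$, $f$ and $g$, so the tuple needs to be examined only once. Only the scaling degenerates at zero weight, and it concerns a single operand.
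\end{rem}

The other properties of the union stated by \citet{silvestre:hc}, including its binary-free version, now follow by inspection.

\begin{cor}
  \label{cor:growth}
  In the setting of Theorem~\ref{thm:union},
  \begin{equation}
    \begin{aligned}
      n_{gc}^{\HC}&=n_{gc}^{\sX}+n_{gc}^{\sY},\qquad
      n_b^{\HC}=n_b^{\sX}+n_b^{\sY}+1,\\
      n_c^{\HC}&=n_c^{\sX}+n_c^{\sY},\\
      N_g^{\HC}&=N_g^{\sX}+N_g^{\sY}+n_b^{\sX}+n_b^{\sY},
    \end{aligned}
  \end{equation}
  and $\HC$ satisfies Assumption~\ref{ass:bounded}, so the operation can be repeated in any nesting order. If both operands are binary-free, then $\HC$ is sharp and has one binary generator, which is the least possible when $\sX\cup\sY$ is nonconvex.
\end{cor}

\begin{pf}
  The counts are read from \eqref{eq:output}--\eqref{eq:blockY}. When all binary entries, including $\sigma$, are zero, the system in Assumption~\ref{ass:bounded} for $\HC$ splits into the systems for $\sX$ and $\sY$, each of which has only the zero solution. Finally, a binary-free Hybrid Cone equals its relaxation, so it is convex and sharp. This gives both of the remaining claims. \qed
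\end{pf}

\begin{rem}[Role of the assumption]
  The proof of Theorem~\ref{thm:union} uses Assumption~\ref{ass:bounded} only through Proposition~\ref{prop:scaling} at $t=0$, where it is enough that $Gu=0$ for every solution $u$ of \eqref{eq:scaled}. This also holds whenever $\sZ$ is nonempty and bounded. Indeed, if $\xi$ is feasible for $\sZ$, then so is $\xi+su$ for every $s\ge0$ by the triangle inequality, and boundedness forces $Gu=0$. The conclusions of Theorem~\ref{thm:union} therefore also hold for nonempty bounded operands, whatever their representation.

  Some hypothesis is needed. For $\sX=\{0\}$ with no generators and $\sY=\{\xi+1:-\xi\le0\}=[1,\infty)$, the choice $\sigma=1$ already produces all of $[0,\infty)$, which is larger than $\sX\cup\sY$.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

After a translation of the binary generators, the union of two Hybrid Cones consists of the constraints of its operands with right-hand sides scaled by complementary weights. Under Assumption~\ref{ass:bounded}, this gives the identity \eqref{eq:identity}. Its binary case is the exactness of the union, and its relaxed case is the preservation of sharpness.

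The proof of Theorem~\ref{thm:union} uses the cone constraints only through their convexity, their positive homogeneity and \eqref{eq:shift}. A direction for future work is to assess generator sets described by other functions with these properties, such as asymmetric gauges of the continuous generators, in estimation and reachability problems.

\end{document}
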